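# Sensitive Output Codes from Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SECOC reduction of Langford and Beygelzimer turns binary regret $r$ into cost estimates with squared error of order $Z^2r$, where $Z$ is the sum of the costs. We replace its coding matrix by an arbitrary randomized sketch of the cost vector. This determines, up to a polynomial, the robustness of the best non-adaptive reduction for every finite cost matrix.

1. An unbiased $m$-bit sketch with bounded estimates gives squared error $O(mr)$ for all labels at once. SECOC is an instance with $m=1$. Another instance lowers $Z^2$ to $Z$ for costs in $[0,1]$, which is optimal.
2. Conversely, every non-adaptive reduction yields a sketch. The binary regret that can be tolerated at constant accuracy lies between $\Omega(1/R)$ and $O(R^{-1/3})$, where $R$ is the one-way communication complexity of the cost matrix at constant error.
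3. Both exponents are attained.

## 1 Introduction

**Background:** A regret transform bounds the excess loss on a complex prediction task by the excess error of a binary classifier. SECOC [15] provides one for estimating the expected costs of $k$ labels. Suppose that the costs sum to $Z$, and that each subset in the code carries a fraction of this sum between $t_{\min}$ and $t_{\max}$. Then binary regret $r$ implies, for each label, squared error at most
$$4Z^2(t_{\max}-t_{\min})^2\,r. \tag{1}$$
(The two sides of the theorem printed in [15] scale differently with the costs. Bound (1) has the normalization restored, and is rederived in Section 4.1.)

**Motivation:** SECOC creates all of its binary examples before any classifier is trained. Such reductions are easy to parallelize, and training errors do not feed into later problems [1]. For multiclass costs, the factor in (1) is a constant, but for general costs it can be of order $k^2$. We ask which costs admit a constant factor, and what governs the factor otherwise.

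The answer is the number of bits that someone holding a cost vector must send so that a receiver can estimate any one of its entries. Sections 2–4 turn such messages into reductions. Section 5 turns reductions into messages, and Section 6 shows that neither conversion can be improved in general.

**General Comment:** We assume nothing about the data or the learner. The negative results place no limit on the number of binary problems or on decoding time. They concern non-adaptive cost estimation only.

**Context:** The filter tree [3] removes the square root from SECOC's classification bound, with regret ratio $k/2$ for general costs. It is adaptive and does not estimate costs. The conditional probability tree [2] is non-adaptive, and its factor is the square of its depth. Our reduction combines its bit-by-bit prediction with the thresholds of Probing [16] and a random code for a noisy channel [11]. The added noise makes the dependence on depth linear.

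Compressed outputs have been used with regression, through compressed sensing [12], Hilbert space embeddings of the loss [7], random projections [9], and min-wise hashing for the Jaccard loss [19]. Corollary 1 below is a classification counterpart of the Hilbert space bounds.

One-way communication complexity [13] characterizes the sample complexity of pure differentially private learning [10], and margin complexity limits non-interactive locally private learning [8]. These are the closest precedents we know for our converse. Its proof uses sampling from shared randomness followed by hashing, as in [5, 4].

## 2 The Sketch Reduction

Let $K\subset[0,1]^k$ be a finite set of possible cost vectors, and let $D$ be a distribution on $X\times K$. Write $P_x$ for the law of $c$ given $x$, and $\mu(P)=E_{c\sim P}[c]$. The goal is to estimate $\mu(P_x)$.

**Definition 1.** A *one-shot reduction* consists of a code and a decoder. The *code* is a randomized map from $c$ to a pair $(j,z)$, where $j$ is an arbitrary index and $z\in\{0,1\}$. It turns $(x,c)$ into the binary example $(\langle x,j\rangle,z)$. Given a binary classifier $b$, the *decoder* maps the function $b(x,\cdot)$ to an estimate $\hat c(x)\in\mathbb R^k$.

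Reductions that create several weighted examples are discussed in Section 7.

**Definition 2.** An *$m$-bit sketch*, $m\ge1$, consists of a random seed $\omega$, a message $M\in\{0,1\}^m$ drawn given $(\omega,c)$, and real estimates $\phi_y(\omega,M)$ for the labels $y$. Its *bias* and *spread* are
$$\beta=\max_{c,y}\big|E[\phi_y(\omega,M)\mid c]-c_y\big|,\qquad V=\max_yE_\omega\Big(\max_M\phi_y(\omega,M)-\min_M\phi_y(\omega,M)\Big)^2 .$$
Let $R_\beta(K)$ be the least $m$ for which some sketch has estimates in $[0,1]$ and bias at most $\beta$.

For $0/1$ costs, $R_\beta(K)$ is the public-coin one-way communication complexity of $(c,y)\mapsto c_y$ with error $\beta$.

Fix a sketch with $m\geq2$, and put $n=10(m+2)$.

---
**Algorithm 1** Sketch-Train (example $(x,c)$)

1. Draw $\omega$, $M$, and a uniformly random affine map $A:\mathbb F_2^m\to\mathbb F_2^n$.
2. Let $a=A(M)$. Flip each bit of $a$ independently with probability $1/4$ to get $w$.
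3. Draw $i$ uniformly from $\{1,\dots,n\}$, and $t\in[0,1]$ with density $2|a_i-t|$.
4. Return $(\langle x,\omega,A,w_{<i},t\rangle,\ a_i)$.

---

Let $\mathrm{dec}(A,w)$ be a message whose codeword is nearest to $w$ in Hamming distance, with ties broken uniformly. Let $p_{\rm err}=\Pr[\mathrm{dec}(A,w)\ne M]$ and $\gamma=1-p_{\rm err}2^m/(2^m-1)$. These numbers depend only on $m$. Let $\bar\phi_y(\omega)$ be the average of $\phi_y(\omega,\cdot)$ over all messages.

---
**Algorithm 2** Sketch-Predict (classifier $b$, features $x$, label $y$)

1. For a context $h=(\omega,A,w_{<i})$, define $\hat q(h)=\int_0^1b(x,h,t)\,dt$.
2. Draw $\omega$ and $A$. For $i=1,\dots,n$, set $\hat w_i=1$ with probability $\frac14+\frac12\hat q(\omega,A,\hat w_{<i})$, and $\hat w_i=0$ otherwise.
3. Return the expectation of $\ \bar\phi_y(\omega)+\big(\phi_y(\omega,\mathrm{dec}(A,\hat w))-\bar\phi_y(\omega)\big)/\gamma$.

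---

**One-Bit Sketches:** When $m=1$ no channel is needed. Training returns $(\langle x,\omega,t\rangle,M)$, where $t$ has density $2|M-t|$. The context is $h=\omega$, and the estimate is $E_\omega[\hat q\,\phi_y(\omega,1)+(1-\hat q)\phi_y(\omega,0)]$.

## 3 The Main Theorem

The *regret* $r(D,b)$ is the error rate of $b$ on the induced binary distribution minus the least error rate of any classifier. It equals $E_xr_x$, where $r_x$ is the regret conditioned on $x$.

We measure a reduction in two ways, each time quantifying over all $D$ and $b$.

- It has *multiplier* $C$ if $E_x\|\hat c(x)-\mu(P_x)\|_\infty^2\le C\,r(D,b)$.
- It *tolerates $\epsilon$ at accuracy $\delta$* if $r(D,b)\le\epsilon$ implies $E_x\|\hat c(x)-\mu(P_x)\|_\infty\le\delta$.

Let $\tau_\delta(K)$ be the supremum of the $\epsilon\le1$ that some one-shot reduction tolerates at accuracy $\delta$.

**Theorem 1.** (Sketch Regret Transform) *For every $m$-bit sketch with bias $\beta$ and spread $V$, and for all $D$, $b$ and $x$,*
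$$\|\hat c(x)-\mu(P_x)\|_\infty\le\beta+\sqrt{\kappa_mV\,r_x},$$
*where $\kappa_1=1$ and $\kappa_m=6(m+2)$ for $m\ge2$. In particular, an unbiased sketch gives multiplier $\kappa_mV$.*

*Proof.* Fix $x$ and $y$, and suppose first that $m\ge2$. We begin by running the decoder on the true word $w$, generated from $c\sim P_x$, in place of $\hat w$.

Affine bijections act 2-transitively on $\mathbb F_2^m$, and composing with them preserves the law of $A$. So all wrong messages are equally likely outputs of $\mathrm{dec}$. Given $(\omega,M)$, the output therefore has law $\gamma\delta_M+(1-\gamma)\,\mathrm{Uniform}$. Step 3 then returns $E\phi_y(\omega,M)$, which is within $\beta$ of $\mu_y(P_x)$.

By the Chernoff bound, a codeword at distance $d$ from $a$ is at least as close to $w$ as $a$ is with probability at most $(\sqrt3/2)^d$. The codewords of two distinct messages differ by a uniform vector, so
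$$p_{\rm err}\le(2^m-1)\big((2+\sqrt3)/4\big)^n.$$
Since $((2+\sqrt3)/4)^{10}<1/2$, we get $\gamma\ge3/4$.

Next we bring in the regret. Let $q=q(h)$ be the probability of label 1 given $x$ and $h$. The densities of $(t,1)$ and $(t,0)$ are $2q(1-t)$ and $2(1-q)t$, so a suboptimal prediction at $t$ costs $2|q-t|$. If $\hat q>q$, then $b$ predicts 1 on a subset of $(q,1]$ of measure at least $\hat q-q$. This costs at least $(\hat q-q)^2$. The case $\hat q<q$ is symmetric. Hence
$$E_h\big(\hat q(h)-q(h)\big)^2\le r_x. \tag{2}$$

Given $h$, the true bit $w_i$ has mean $p=\frac14+\frac q2$, while the simulated bit has mean $\hat p=\frac14+\frac{\hat q}2$. Both lie in $[\frac14,\frac34]$, so their relative entropy is
$$\int_p^{\hat p}\frac{u-p}{u(1-u)}\,du\le\frac83(\hat p-p)^2=\frac23(\hat q-q)^2.$$
Let $d_\omega$ be the total variation distance between $(A,w)$ and $(A,\hat w)$ given $\omega$. The chain rule, Pinsker's inequality and (2) give $E_\omega d_\omega^2\le nr_x/3$.

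Given $\omega$, replacing $w$ by $\hat w$ changes the expectation in step 3 by at most $d_\omega/\gamma$ times the length of the range of $\phi_y(\omega,\cdot)$. By Cauchy–Schwarz, the total change is at most
$$\tfrac43\sqrt{Vnr_x/3}\le\sqrt{6(m+2)Vr_x}.$$

For $m=1$, inequality (2) holds by the same argument. The estimate differs from $E\phi_y(\omega,M)$ by $E_\omega[(\hat q-q)(\phi_y(\omega,1)-\phi_y(\omega,0))]$, which has magnitude at most $\sqrt{Vr_x}$. □

The next theorem says that this construction is polynomially close to optimal for every $K$.

**Theorem 2.** (Characterization) *There is an absolute constant $C_0$ such that for every finite $K\subset[0,1]^k$ and all $\delta,\alpha\in(0,1)$,*
$$\frac{\delta^2}{48\,R_{\delta/2}(K)}\ \le\ \tau_\delta(K)\ \le\ C_0\left(\frac{\log(2/\alpha)}{R_{\delta+\alpha}(K)}\right)^{1/3}.$$

The left inequality follows from Theorem 1 and Jensen's inequality, since $V\le1$ and $\kappa_m\le12m$. The right inequality is proved in Section 5.

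## 4 Applications and Corollaries

Each estimation bound below also gives a classification bound, because choosing $\arg\min_y\hat c_y$ has regret at most $2\|\hat c-\mu\|_\infty$.

### 4.1 General Costs

Suppose that $k$ is a power of 2 and the costs sum to $Z$. Let $\omega$ be a random row of a $\pm1$ Hadamard matrix, and let $c_\omega$ be the total cost of its positive entries. Send a bit $M$ with mean $(c_\omega/Z-t_{\min})/(t_{\max}-t_{\min})$, and take
$$\phi_y=\omega_yZ\big(2t_{\min}+2(t_{\max}-t_{\min})M-1\big).$$
On the constant row, take $\phi_y=Z$. This sketch is unbiased by orthogonality, and Theorem 1 gives (1). Signs of random projections [6] give a better sketch.

**Corollary 1.** (Euclidean Regret Transform) *If $K$ lies in a Euclidean ball of radius $\rho$, there is a one-shot reduction with*
$$E_x\sum_y\big(\hat c_y(x)-\mu_y(P_x)\big)^2\le2\pi\rho^2\,r(D,b).$$

*Proof.* Let $c_0$ be the center. Append a coordinate to $c-c_0$ to get $\tilde c\in\mathbb R^{k+1}$ of norm $\rho$. For a standard Gaussian $\omega$, send $M=\mathrm{sign}\langle\omega,\tilde c\rangle$, and take $\phi=c_0+\rho\sqrt{\pi/2}\,M\,(\omega_1,\dots,\omega_k)$. Then $E\phi=c$.

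For each unit vector $u$, the estimate $\langle u,\phi\rangle$ of $\langle u,c\rangle$ has spread $2\pi\rho^2$. The decoder is linear in $\phi$, so the proof of Theorem 1 gives $\langle u,\hat c(x)-\mu(P_x)\rangle^2\le2\pi\rho^2r_x$. Maximize over $u$ and average over $x$. □

In the setting of (1), Parseval's identity allows $\rho\le Z(t_{\max}-t_{\min})$, so Corollary 1 never loses more than a factor $\pi/2$. One can also always take $\rho^2\le Z$.

For example, let $K$ consist of all $0/1$ vectors with $Z\le k/2$ ones. The multiplier falls from $4Z^2$ to $2\pi Z$. By Lemma 2 below, no one-shot reduction does better than $Z/2$.

### 4.2 Probabilities of Lists

Suppose that an outcome $o$ is drawn from a finite set. The labels are the sets $Y$ of at most $d$ outcomes, with cost $I(o\notin Y)$. The Hadamard code with Parseval's identity gives multiplier $4d$. Longer messages improve this exponentially.

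**Corollary 2.** (List Regret Transform) *There is a one-shot reduction with multiplier $24(\log_2d+4)$, whatever the number of outcomes.*

*Proof.* Choose $m$ with $2d\le2^m<4d$. Let $\omega$ be a random function from outcomes to $\{0,1\}^m$, and send $M=\omega(o)$. The estimate $\phi_Y=I(M\notin\omega(Y))/(1-2^{-m})^{|Y|}$ is unbiased and lies in $[0,2]$. Apply Theorem 1. □

With at least $d$ outcomes, Lemma 2 applied to binary search shows that order $\log d$ is necessary.

### 4.3 Transforms Independent of the Number of Labels

Theorem 2 immediately identifies the problems that share the dimension-free behavior of multiclass SECOC.

**Corollary 3.** *A family of cost sets satisfies $\inf_K\tau_\delta(K)>0$ for every $\delta>0$ if and only if it satisfies $\sup_KR_\beta(K)<\infty$ for every $\beta>0$.*

## 5 Reductions Can Not Avoid Sketching

Fix any code. Since $K$ is finite, one measure $\lambda$ dominates the laws of $j$ for all $c$. Let $g_c(j)$ be the density of $(j,1)$ minus that of $(j,0)$, and let $g_P=E_{c\sim P}\,g_c$. Writing $\|\cdot\|$ for the $L_1(\lambda)$ norm, we have $\|g_c\|\le1$.

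Conversely, any family with $\|g_c\|\le1$ comes from a code. Draw $j$ with density $|g_c|$ and label it by the sign of $g_c(j)$. Give the remaining probability to a dummy index with a fair coin as its label.

At a point $x$ with $P_x=P$, the regret is $r(P,b)=\frac12\big(\|g_P\|-\int(2b-1)g_P\,d\lambda\big)$. Consequently $\min_b[r(P,b)+r(Q,b)]=\Delta(g_P,g_Q)$, where
$$\Delta(u,v)=\frac{\|u\|+\|v\|-\|u+v\|}2=\int\min(|u|,|v|)\,I(uv<0)\,d\lambda .$$

**Lemma 1.** (Separation) *Write $d(P,Q)=\|\mu(P)-\mu(Q)\|_\infty$.*

*(a) If a reduction tolerates $\epsilon$ at accuracy $\delta$, then $d(P,Q)>2\delta$ implies $\Delta(g_P,g_Q)>\epsilon$.*

*(b) If it has multiplier $C$, then $\Delta(g_P,g_Q)\ge d(P,Q)^2/(2C)$.*

*(c) If a code has $\Delta(g_P,g_Q)\ge\epsilon$ whenever $d(P,Q)>\delta$, then some decoder makes it tolerate $\delta\epsilon/2$ at accuracy $2\delta$.*

*Proof.* For (a) and (b), concentrate $D$ on one $x$ and take $b$ minimizing $r(P,b)+r(Q,b)$. The decoder returns the same estimate under $P$ and $Q$, and the triangle inequality gives both claims.

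For (c), return $\mu(\hat P)$, where $\hat P$ minimizes $r(\cdot,b)$. An error above $\delta$ forces $2r(P,b)\ge r(P,b)+r(\hat P,b)\ge\epsilon$. Errors never exceed 1, so the error at $x$ is at most $\delta+2r_x/\epsilon$. □

A *mistake tree* [17] for $K\subset\{0,1\}^k$ is a complete binary tree with labels at its internal nodes and members of $K$ at its leaves. Below a node labeled $y$, the leaves on the left have $c_y=0$ and those on the right have $c_y=1$.

**Lemma 2.** *If $K$ has a mistake tree of depth $d$, then every multiplier is at least $d/2$, and $\tau_\delta(K)\le1/d$ for $\delta<1/2$.*

*Proof.* Give each node the uniform distribution on the leaves below it. A node $P$ with children $P_0,P_1$ satisfies
$$\tfrac12\big(\|g_{P_0}\|+\|g_{P_1}\|\big)-\|g_P\|=\Delta(g_{P_0},g_{P_1}).$$
The averages of these terms over the levels telescope to at most 1. So some node has $\Delta\le1/d$, although $d(P_0,P_1)=1$. Apply Lemma 1. □

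Mistake trees do not suffice for Theorem 2, as Corollary 4 will show. Nor can we simply send $(j,z)$ as a sketch, because $j$ may reveal all of $c$. The next lemma compresses it.

**Lemma 3.** (Compression) *For every code and $\epsilon\in(0,1]$, there are a seed $\omega$ and an $O(1/\epsilon)$-bit message $M=M(\omega,c)$ with the following property. Let $K_0,K_1\subset K$ be nonempty, with $\Delta(g_P,g_Q)\ge\epsilon$ for all $P$ on $K_0$ and $Q$ on $K_1$. Then some test $T(\omega,M)\in[-1,1]$ satisfies*
$$\min_{c\in K_1}E[T\mid c]-\max_{c\in K_0}E[T\mid c]\ge\epsilon/8 .$$

*Proof.* Put $\eta=\epsilon2^{-4/\epsilon}/16$ and $N=\lceil200/(\eta\epsilon)\rceil$. Let $\Gamma_c$ be the set of pairs $(j,t)$ with $t$ strictly between $0$ and $g_c(j)$, measured by $\lambda\times\text{Lebesgue}$. Add to $\Gamma_c$ an interval of length $1-\|g_c\|$ in a separate copy of the line, so that $|\Gamma_c|=1$.

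The seed is a Poisson process of unit intensity on $\bigcup_c\Gamma_c$, whose points carry independent uniform marks in $\{1,\dots,N\}$. If $\Gamma_c$ contains exactly one point, the message is its mark. Otherwise the message is 0. This takes $O(1/\epsilon)$ bits.

Fix $P$ on $K_0$ and $Q$ on $K_1$. We first find a test for this pair.

*Step 1: a sample size at which signs are stable.* Let $u_n$ and $v_n$ be the averages of $g_c$ over $n$ independent draws from $P$ and from $Q$. Let $v_n'$ be an independent copy of $v_n$. Then
$$E\Delta(v_n,v_n')=E\|v_n\|-E\|v_{2n}\|.$$
These terms sum to at most 1 over $n=1,2,4,\dots$. Hence $E\Delta(v_n,v_n')\le\epsilon/4$ for some $n\le2^{4/\epsilon}$. The hypothesis applies to empirical distributions, so $\Delta(u_n,v_n')\ge\epsilon$ always. Thus
$$E\Delta(u_n,v'_n)-E\Delta(v_n,v'_n)\ge3\epsilon/4. \tag{3}$$

*Step 2: the difference is visible on a small set.* Let $f_P(j,t)=\Pr_{c\sim P}[(j,t)\in\Gamma_c]$, and define $f_Q$ likewise. The set $H=\{(j,t):f_P+f_Q\ge\eta\}$ has measure at most $2/\eta$.

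Fix $j$. On each side of 0, the function $f_P+f_Q$ is nonincreasing in $|t|$. So the section of $H$ at $j$ is, up to a null set, a closed interval $H_j$ containing 0. Clipping $g_c(j)$ to $H_j$ changes it with probability at most $2\eta$, under either $P$ or $Q$.

The integrand of $\Delta(\cdot,v_n')$ at $j$ takes values in $[0,|v_n'(j)|]$ and is 1-Lipschitz in its first argument. By independence, clipping all the terms of $u_n(j)$ changes its expectation by at most $2n\eta\,E|v_n'(j)|$. The same holds for $v_n(j)$.

Under the quantile coupling, one clipped draw from $P$ and one from $Q$ have expected distance $\int_{H_j}|f_P-f_Q|\,dt$. Taking $n$ independent copies of this coupling gives the same bound for the clipped averages. Integrating over $j$ bounds the left side of (3) by $4n\eta+\int_H|f_P-f_Q|$. Since $4n\eta\le\epsilon/4$,
$$\int_H|f_P-f_Q|\ge\epsilon/2 .$$

*Step 3: the test.* Let $\sigma=\mathrm{sign}(f_Q-f_P)$ on $H$, and $\sigma=0$ elsewhere. If exactly one Poisson point in $H$ has mark $M$, let $T$ be the value of $\sigma$ there. Otherwise let $T=0$.

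For comparison, let $T^*$ be the value of $\sigma$ at the point in $\Gamma_c$ when there is exactly one, and 0 otherwise. Then $E[T^*\mid c]=e^{-1}\int_{\Gamma_c}\sigma$. The two differ only if a point of $H\setminus\Gamma_c$ has mark $M$. The process outside $\Gamma_c$ is independent of $M$, so this has probability at most $|H|/N$. Therefore
$$E_QT-E_PT\ge\frac{\epsilon}{2e}-\frac{4|H|}N\ge\frac\epsilon{2e}-\frac{\epsilon}{25}\ge\frac\epsilon7 .$$

*Step 4: one test for all pairs.* The seed and message do not depend on $P,Q$. The vectors $(E[T\mid c])_{c\in K}$ of all tests form a bounded convex set. By the minimax theorem, its closure contains a vector with gap at least $\epsilon/7$ for every pair $P,Q$. An actual test therefore achieves $\epsilon/8$. □

*Proof of the right inequality in Theorem 2.* Take a reduction that tolerates $\epsilon=\tau_\delta(K)/2$. The sketch sends $O(\epsilon^{-2}\log(2/\alpha))$ independent copies of the message of Lemma 3. Its seed also contains a uniform $\theta\in[0,1]$.

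For label $y$, let $K_0=\{c:c_y<\theta-\delta\}$ and $K_1=\{c:c_y>\theta+\delta\}$. If both sets are nonempty, Lemma 1(a) lets us apply Lemma 3. By Hoeffding's inequality, thresholding the average of the tests gives a bit that is 0 on $K_0$ and 1 on $K_1$, with error probability at most $\alpha$ for each $c$. If either set is empty, a constant bit does this.

Use this bit as $\phi_y$. Averaging over $\theta$ puts its mean within $\delta+\alpha$ of $c_y$. Hence $R_{\delta+\alpha}(K)=O(\epsilon^{-3}\log(2/\alpha))$. □

For particular costs, Lemma 3 can give the exact order.

**Corollary 4.** *Let $K$ be the incidence vectors of the $k=q^2+q+1$ lines of a projective plane. Its mistake trees have depth at most 2, yet $\tau_\delta(K)=\Theta(1/\log k)$ for fixed $\delta<1/2$.*

*Proof.* Two points determine a line, which bounds the depth. Sending the line gives $\tau_\delta=\Omega(1/\log k)$.

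Conversely, suppose $\epsilon$ is tolerated. Lemma 3 gives tests $T_y$ separating the lines through $y$ from the others, using $m=O(1/\epsilon)$ bits. The matrix $F_{cy}=E[T_y\mid c]$ is an average of matrices with rank at most $2^m$ and entries in $[-1,1]$, so its trace norm is at most $2^{m/2}k$. The matrix $B_{cy}=c_y-(q+1)/k$ has zero column sums and spectral norm $\sqrt q$. Thus
$$k(q+1)\epsilon/16\le\langle B,F\rangle\le\sqrt q\,2^{m/2}k,$$
which forces $1/\epsilon=\Omega(\log q)$. □

## 6 The Exponents Can Not Be Improved

For $K=\{0,1\}^k$ and $\delta<1/2$, Lemma 2 gives $\tau_\delta\le1/k\le1/R_{\delta/2}$. So the left side of Theorem 2 is attained. The right side is attained as well.

**Theorem 3.** (Cubic Gap) *There are cost sets $K_L$, for arbitrarily large $L$, with $R_\beta(K_L)=\Theta(L^3)$ for all $\beta\le1/16$, and $\tau_\delta(K_L)=\Omega(1/L)$ for every fixed $\delta>0$.*

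The construction uses random tables that behave like randomness extractors. Most of the quantities to be compared with a threshold then have size $O(1/L)$, so the code can concentrate its thresholds in a narrow window.

Let $L$ be a large multiple of 10, and put $n=(L/10)^3$ and $S=4nL^2$. There are $2^n$ outcomes and $S$ rows. Row $i$ has a *scale* $\ell_i\in\{L+1,\dots,2L\}$, and each scale is used by $S/L$ rows.

For every row $i$ and outcome $o$, independently draw a uniform bucket $u_i(o)\in\{1,\dots,2^{\ell_i}\}$ and a uniform sign $v_i(o)$. Give the *cell* $(i,u)$ probability $\lambda(i,u)=2^{-\ell_i}/S$. For a real vector $\nu$ indexed by outcomes, define
$$G\nu(i,u)=2^{\ell_i}\sum_{o:\,u_i(o)=u}v_i(o)\nu(o).$$

**Lemma 4.** *With probability tending to 1, the following hold with absolute constants.*

*(a) Any two distinct outcomes share a bucket in at most $3n/L$ rows.*

*(b) If $\|\nu\|_1\le2$ and $\|\nu\|_\infty\le2^{-3L}$, then $\int_U|G\nu|\,d\lambda=O\big(\sqrt{\lambda(U)}/L+1/L^2\big)$ for every set $U$ of cells.*

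*(c) For all $\nu$ and $t>0$, $\ \lambda\{|G\nu|>t/L\}=O\big(\sqrt{\|\nu\|_1/t}\big)$.*

*Proof.* Part (a) fails with probability at most $2^{2n}(S2^{-L})^{3n/L}$, which tends to 0.

For an integer $0\le s\le n$, call $\nu$ *$s$-flat* if $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le2^{-s}$. We claim that for every $s$-flat $\nu$, every scale $\ell$, and every set $U$ of cells of scale at most $\ell$,
$$\int_U|G\nu|\,d\lambda=O\big(\sqrt{\lambda(U)\xi}+\xi\big),\qquad \xi=L^{-2}+2^{\ell-s}/L. \tag{4}$$

By convexity, it suffices to treat $\nu$ with $2^s$ entries equal to $\pm2^{-s}$. There are at most $2^{(n+1)2^s}$ such vectors. The left side of (4) is the maximum of $\int f\,G\nu\,d\lambda$ over $\{0,\pm1\}$-valued $f$ with support $U$. Over all $U$, there are at most $3^{2^{\ell+1}S/L}$ such functions.

For fixed $\nu$ and $f$, the quantity $S2^s\int f\,G\nu\,d\lambda$ is a sum of independent centered terms in $[-1,1]$, with total variance $S2^s\lambda(U)$. By Bernstein's inequality, it exceeds $\sqrt{2S2^s\lambda(U)J}+J$ with probability at most $e^{-J}$. Take
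$$J=3S2^s\xi=12n2^s+3\cdot2^\ell S/L.$$
This exceeds the logarithm of the number of pairs $(\nu,f)$ by at least $n$. A union bound, also over $s$ and $\ell$, proves (4).

Part (b) is (4) for $\nu/2$, with $s=3L$ and $\ell=2L$.

For (c), fix an integer $a\ge0$. We first show that an $s$-flat $\nu$ satisfies
$$\int_{\text{scales}\,\le\, s+a}|G\nu|\,d\lambda=O(2^a/L). \tag{5}$$
The scales up to $s-\log_2L$ have $\xi\le2/L^2$, so together they contribute $O(1/L)$. Each remaining scale $\ell$ has measure $1/L$ and $\xi\le2^{\ell-s+1}/L$, so it contributes $O((2^{(\ell-s)/2}+2^{\ell-s})/L)$. Summing gives (5).

Now rank the entries of an arbitrary $\nu$ by decreasing magnitude. Let $\nu_s$ keep the entries with ranks in $[2^s,2^{s+1})$, and let $m_s$ be $2^s$ times the magnitude at rank $2^s$. Then $\nu_s$ is $m_s$ times an $s$-flat vector, and $\sum_sm_s\le2\|\nu\|_1$.

In a row of scale $\ell$, the blocks with $s<\ell-a$ touch at most a $2^{-a}$ fraction of the cells. On the other cells, $|G\nu|\le\sum_{s\ge\ell-a}|G\nu_s|$. By (5) and Markov's inequality,
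$$\lambda\{|G\nu|>t/L\}\le2^{-a}+O(2^a\|\nu\|_1/t).$$
If $t\ge\|\nu\|_1$, choose $2^a$ within a factor 2 of $\sqrt{t/\|\nu\|_1}$. Otherwise (c) is trivial. □

*Proof of Theorem 3.* Fix tables satisfying Lemma 4. For a $\pm1$-valued function $f$ on the cells, put
$$F_f(o)=\frac LS\sum_iv_i(o)f(i,u_i(o)),\qquad\text{so that}\qquad\sum_oF_f(o)\nu(o)=L\int f\,G\nu\,d\lambda .$$
The labels are those $f$ with $\max_o|F_f(o)|\le1$. The cost of label $f$ on outcome $o$ is $(1+F_f(o))/2$. Let $K_L$ be the resulting set of cost vectors. Sending the outcome shows that $R_0(K_L)\le n$.

*Every sketch is long.* Draw an outcome $o$ and a sign $\sigma$ uniformly, and put $\theta=1/(4L)$. Draw $f$ with independent entries, with mean $\sigma\theta v_i(o)$ at each cell $(i,u_i(o))$ and mean 0 elsewhere.

Given $(o,\sigma)$, each $F_f(o')$ has mean in $[-\frac14,\frac14]$, and $F_f(o)$ has mean $\sigma/4$. By Hoeffding's inequality, $f$ fails to be a label with probability at most $2^{n+1}e^{-9n/8}$. Set $\phi_f=0$ in that case. Since $|F_f|\le L$ always, a sketch with estimates in $[0,1]$ and bias at most $1/16$ must satisfy
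$$E[\sigma\phi_f]\ge\tfrac18-\tfrac1{16}-o(1). \tag{6}$$

The density of $f$ relative to the uniform law is $\Lambda_{o,\sigma}=\prod_i\big(1+\sigma\theta v_i(o)f(i,u_i(o))\big)$. In $L_2$ of the uniform law,
$$\langle\Lambda_{o,\sigma},\Lambda_{o',\sigma'}\rangle=\prod_{i:\,u_i(o)=u_i(o')}\big(1+\sigma\sigma'\theta^2v_i(o)v_i(o')\big).$$
Let $\Psi_o=(\Lambda_{o,+}-\Lambda_{o,-})/2$. Then $\|\Psi_o\|_2^2\le e^{\theta^2S}=e^{n/4}$. For $o\ne o'$, Lemma 4(a) gives $|\langle\Psi_o,\Psi_{o'}\rangle|\le e^{3\theta^2n/L}-1<50^{-2}$.

Fix all the randomness of an $m$-bit sketch. Its messages partition the outcomes into at most $2^m$ classes $B$, and
$$E[\sigma\phi_f]\le2^{-n}\sum_B\Big\|\sum_{o\in B}\Psi_o\Big\|_2\le2^{-n}\sum_B\Big(\sqrt{|B|}\,e^{n/8}+\frac{|B|}{50}\Big)\le2^{(m-n)/2}e^{n/8}+\frac1{50}.$$
For $m\le n/2$ this contradicts (6). Hence $R_{1/16}(K_L)>n/2$.

*Some code is robust.* Represent each cost vector by one outcome. Fix $\delta\in(0,1)$. We will choose constants $\zeta\le\delta$ and $W\ge1$ depending only on $\delta$. Use the following two codes with probability $1/2$ each, on disjoint index sets.

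- The first is the code of Corollary 2 for lists of at most $2^{3L+1}$ outcomes. Its multiplier is $O(L)$.
- The second is indexed by a cell and a threshold $t$, under the product of $\lambda$ and the uniform law on $[-2W/L,2W/L]$. It has $g_P=(GP-t)/2$. For $L\ge W$, this has norm at most 1.

The value of $\Delta$ for the mixture is the average of its two values. Suppose that $d(P,Q)>\delta$, so some label $f$ has $|\sum_oF_f(o)(P-Q)(o)|>2\delta$. Write $P-Q=\nu'+\nu''$, where $\nu'$ keeps the outcomes with $P(o)+Q(o)>2^{-3L}$. There are at most $2^{3L+1}$ of these.

If $\|\nu'\|_1\ge\zeta$, then some list $Y$ has $|P(Y)-Q(Y)|\ge\zeta/2$. By Lemma 1(b), the first code has $\Delta=\Omega(\zeta^2/L)$.

Otherwise, since $|F_f|\le1$, we have $\int|G\nu''|\,d\lambda\ge\delta/L$. The set $U=\{|G\nu''|\ge\delta/(2L)\}$ contributes at least $\delta/(2L)$ to this integral. By Lemma 4(b), $\lambda(U)\ge3p$ for large $L$, where $p>0$ depends only on $\delta$.

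By Lemma 4(c), we can choose $\zeta$ and $W$, independently of $P,Q,L$, so that each of the sets $\{|G\nu'|>\delta/(4L)\}$ and $\{|GP|>W/L\}$ has measure at most $p$. On a set of cells of measure at least $p$, we then have
$$|GP|\le W/L,\qquad|GP-GQ|\ge\delta/(4L).$$

At such a cell, take the interval of length $\delta/(4L)$ that starts at $GP$ and runs toward $GQ$. It lies inside the window, and $t$ falls in its middle third with probability $\delta/(48W)$. For those $t$, the values of $g_P$ and $g_Q$ have opposite signs and magnitudes at least $\delta/(24L)$. So the second code has $\Delta\ge p\delta^2/(1152WL)$.

In both cases $\Delta=\Omega(1/L)$, and Lemma 1(c) gives $\tau_{2\delta}(K_L)=\Omega(1/L)$. □

## 7 Discussion

**Importance weights** A reduction that creates several weighted examples fits Definition 1 after its weights are divided by the largest expected total weight over $K$. Costing [18] divides by the mean weight under $D$ instead. This at most doubles $\delta$ and $C$ in our negative results. Those results use a single $x$, and we may place half of $D$ on a second point that carries the heaviest cost vector and has no regret.

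**Regression oracles** Inequality (2) converts any one-shot reduction to squared-loss regression on $[0,1]$ into one to classification, after targets are randomly rounded to bits. The negative results therefore cover such reductions too.

**Computation** As in SECOC, the decoder is defined by exact expectations, which an implementation would approximate by sampling. Each sample requires a search over $2^m$ codewords. This is $O(d)$ codewords in Corollary 2, and no search is needed in Corollary 1. Regret bounds do not say how hard the created problems are for a particular learner, and we report no experiments.

**What remains** The costs in Theorem 3 are real valued. We do not know whether the exponent $1/3$ is also attained by $0/1$ costs.
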